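\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Acal}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\title{Active Subspace Error Bounds from Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kundu and Wycoff bound the mean squared error of an active subspace surrogate on a Hilbert space by a multiple of the discarded eigenvalues.
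In this article, we give a short, self-contained proof of that bound.
Under the usual conditional Poincar\'e hypothesis, it follows from the classical conditioning step and one use of Parseval's identity.
Our main simplification concerns the hypothesis itself: for Gaussian inputs, a second use of Parseval's identity, on the circle, proves it with the optimal constant.
The argument runs directly in infinite dimension, without a semigroup, tensorization, or approximation by smoother functions.
\end{abstract}

\section{Introduction}

Many computer models take an entire function as input, such as a forcing term or a boundary profile.
Before visualizing, emulating or optimizing such a model, an analyst usually replaces that function by a handful of coordinates, and would like to know how much is lost in doing so.

\textit{Active subspace analysis} \citep{constantine2014} selects the coordinates using gradients.
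For a functional $f$ of a random input $U$ in a Hilbert space, \citet{kundu2026} project $U$ onto the first $n$ eigenfunctions of
\[
\C=\E\big[\nabla f(U)\otimes\nabla f(U)\big].
\]
Their Theorem 2 states that the best predictor $F$ based on the projection $Y$ satisfies
\[
\E\big(f(U)-F(Y)\big)^2\le C_\star\sum_{i>n}\lambda_i ,
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\C$.
This is the result that justifies the dimension reduction, and we take it as their main theorem.

A bound of this kind has two ingredients.
One is an identity between the discarded eigenvalues and the discarded part of the gradient.
The other is a Poincar\'e inequality in the discarded directions.
Nearly all of the difficulty lies in the second, which is customarily assumed or quoted.
We show that for Gaussian inputs it is about as easy to prove as the first, since it comes down to
\[
|\ii^k-1|^2\le 2k^2\qquad(k\in\mathbb Z,\ \ii^2=-1).
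\]
Specifically, this article does the following:
\begin{enumerate}
\item We prove the bound for every input law satisfying the conditional Poincar\'e hypothesis, without operator-valued integrals or trace calculus.
\item We prove that hypothesis for every Gaussian law, possibly degenerate, from an inequality on the circle. This is the step we regard as new.
\item We check that the resulting constant is optimal, and derive the consequences for ridge functions and reweighted Gaussians.
\end{enumerate}

\section{Motivation and Background}

To say in what sense our proof is simpler, we need to describe the existing ones.
We begin with the error bound, continue with the Gaussian inequality beneath it, and end with the scope of our claim.

\subsection{Error Bounds for Active Subspaces}

The Euclidean bound is Theorem 3.1 of \citet{constantine2014}, who condition on the active variables and apply a Poincar\'e inequality to the rest.
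\citet{parente2020} pointed out that this requires a constant which is uniform over the conditional laws, and that such a constant need not exist.
\citet{zahm2020} treated vector-valued functions of Gaussian vectors through a \textit{subspace Poincar\'e inequality}.
\citet[Theorem 24 and Appendix C.4]{luo2025} carried this to Hilbert space: they quote the infinite dimensional Gaussian Poincar\'e inequality, apply it to smooth cylindrical functions, and pass to a limit.
Recent treatments in function space include \citet[Section 3.3]{schwab2026} and \citet{zou2026}, the latter again by appeal to the subspace Poincar\'e inequality.

\subsection{The Gaussian Poincar\'e Inequality}

The quoted inequality has three familiar proofs.
One expands in Hermite polynomials \citep{chernoff1981}.
Another combines the Efron--Stein inequality with the central limit theorem \citep[Theorem 3.20]{boucheron2013}.
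A third differentiates along the Ornstein--Uhlenbeck semigroup, or along a rotation, and uses Gaussian integration by parts \citep{bakry2014,tsirelson2010}.
These are normally carried out for well-behaved functions of finitely many variables and then extended by approximation.

The argument of Maurey and Pisier is more direct (\citealp{pisier1986}; see also \citealp{bobkov2023}).
It joins independent Gaussian copies $X,X'$ by the arc $X\cos t+X'\sin t$, $0\le t\le\pi/2$, and integrates the derivative along it.
However, it loses a factor $\pi^2/8$ in the variance.
We use their rotation, but follow it around the whole circle, where Parseval's identity removes the loss.
The closest precedent we know is that of \citet{eskenazis2020}, who use the full rotation to transfer Bernstein-type inequalities from trigonometric polynomials to Gauss space.
We have not seen the sharp Poincar\'e inequality derived in this way, though so short an argument may be folklore.

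\subsection{Scope of the Simplification}
\label{sec:scope}

Two qualifications are needed.
First, Kundu and Wycoff place both the hypothesis of their Theorem 2 and its proof in an appendix, which is absent from the version available to us.
We read the hypothesis as the uniform conditional Poincar\'e inequality, since that is the hypothesis of the Euclidean theorem they extend \citep[Section 2]{parente2020}.
Our comparisons are therefore with the proofs reviewed above.

Second, when the inequality is simply assumed, the conditioning step of \citet{constantine2014} occupies one line.
We reuse that line and do not improve on it, so our savings for a general law are modest and confined to the operator theory.
The substantial saving is in the complete proof for Gaussian inputs, where no Poincar\'e inequality is assumed or cited.

\section{The Error Bound in Hilbert Space}

Let $\Hcal$ be a real separable Hilbert space, let $f$ be a Fr\'echet differentiable real functional on an open set $\Omega\subset\Hcal$, and let $U$ have law $\rho$ on $\Omega$.
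The gradient $\nabla f$ is Borel, because its coordinates are limits of difference quotients.
Throughout, we put $g:=\nabla f(U)$ and assume $\E\|g\|^2<\infty$.
We write $(a\otimes b)h:=\ip hb a$.

\begin{definition}
The \emph{active subspace operator} is the bounded operator $\C$ on $\Hcal$ determined by
\begin{equation}\label{eq:C}
\ip{\C h}{h'}=\E\big[\ip gh\ip g{h'}\big],\qquad h,h'\in\Hcal .
\end{equation}
\end{definition}

The right side is a bounded, symmetric, nonnegative bilinear form, so the Riesz representation theorem gives a unique such $\C$, and it is self-adjoint and positive semidefinite.
It equals the Bochner expectation $\E[g\otimes g]$, which has the same bilinear form.
Our first result collects all that we need to know about it.

\begin{proposition}[Discarded spectrum]\label{prop:tail}
There are orthonormal $w_i$ and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $\C=\sum_i\lambda_i\,w_i\otimes w_i$.
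For any such decomposition, let $P$ be the orthogonal projector onto $\Acal_n:=\operatorname{span}\{w_1,\dots,w_n\}$ and let $Q:=I-P$. Then
\begin{equation}\label{eq:tail}
\E\|Q\nabla f(U)\|^2=\sum_{i>n}\lambda_i .
\end{equation}
\end{proposition}
\begin{proof}
Appendix \ref{app:tail}.
\end{proof}

We now turn to the surrogate.
Let $Y:=PU$ have law $\rho_Y$, let $\rho_y$ be a regular conditional law of $U$ given $Y=y$, and set
\[
F(y):=\E[f(U)\mid Y=y]=\int f\dd\rho_y .
\]
For a real random variable $\xi$ with independent copy $\xi'$, we use
\begin{equation}\label{eq:var}
\Var\xi:=\tfrac12\E(\xi-\xi')^2\in[0,\infty].
\end{equation}
If this is finite, then $\E(\xi-a)^2<\infty$ for some $a\in\R$ by Fubini's theorem, so $\xi\in L^2$ and \eqref{eq:var} is the usual variance.
This convention spares us any integrability assumption on $f$ itself.

\begin{assumption}[Conditional Poincar\'e inequality]\label{ass:P}
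There is $C_\star<\infty$ such that, for $\rho_Y$-almost every $y$ and every Fr\'echet differentiable $\psi:\Omega\to\R$,
\begin{equation}\label{eq:P}
\Var_{\rho_y}\psi\le C_\star\int\|Q\nabla\psi\|^2\dd\rho_y .
\end{equation}
\end{assumption}

Since $Q\nabla\psi(y+z)$ is the gradient of $z\mapsto\psi(y+z)$ on $\Acal_n^\perp$, this is the Poincar\'e inequality for the inactive variable given the active one.
Only the instance $\psi=f$ is used below.
It would also suffice to assume \eqref{eq:P} for bounded $\psi$: take $\psi=R\tanh(f/R)$, let $R\to\infty$, and apply Fatou's lemma in \eqref{eq:var}.

\begin{theorem}[Error bound; Theorem 2 of \citealp{kundu2026}]\label{thm:main}
Under Assumption \ref{ass:P}, $F$ is defined $\rho_Y$-almost everywhere and
\begin{equation}\label{eq:main}
\E\big(f(U)-F(Y)\big)^2\le C_\star\sum_{i>n}\lambda_i=C_\star\,\E\|Q\nabla f(U)\|^2 .
\end{equation}
\end{theorem}
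\begin{proof}
Appendix \ref{app:main}.
\end{proof}

\section{Gaussian Inputs via a Full Rotation}

Theorem \ref{thm:main} says something about a particular input law only once Assumption \ref{ass:P} has been verified.
In this section we verify it for $U\sim N(m,K)$, by which we mean that $\ip Uh$ is normal with mean $\ip mh$ and variance $\ip{Kh}h$ for every $h\in\Hcal$.
The covariance operator $K$ may have a kernel, and need not leave $\Acal_n$ invariant.

We start with a deterministic inequality of Wirtinger type.

\begin{lemma}[Quarter turn]\label{lem:circle}
If $\varphi:\R\to\R$ is differentiable and $2\pi$-periodic, then
\[
\int_0^{2\pi}\big(\varphi(t+\tfrac\pi2)-\varphi(t)\big)^2\dd t\le2\int_0^{2\pi}\varphi'(t)^2\dd t .
\]
\end{lemma}
\begin{proof}
Appendix \ref{app:circle}.
\end{proof}

On the random ellipse $X\cos t+X'\sin t$, the point a quarter turn ahead is an independent copy of the current point, and it is also the current velocity.
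The first fact turns the left side of Lemma \ref{lem:circle} into a variance.
The second turns the right side into a mean squared gradient.
Taking expectations thus yields the classical inequality with its sharp constant.

\begin{lemma}[Gaussian Poincar\'e inequality]\label{lem:gauss}
If $X\sim N(0,S)$ in $\Hcal$ and $\psi:\Hcal\to\R$ is Fr\'echet differentiable, then
\[
\Var\psi(X)\le\E\ip{S\nabla\psi(X)}{\nabla\psi(X)} .
\]
\end{lemma}
\begin{proof}
Appendix \ref{app:gauss}.
\end{proof}

The conditional laws of a Gaussian given $Y$ are translates of a single Gaussian, so one constant serves for all of them.

\begin{theorem}[Error bound for Gaussian inputs]\label{thm:gauss}
Let $\Omega=\Hcal$ and $U\sim N(m,K)$, and let $S$ be the conditional covariance of $U$ given $Y$.
Then Assumption \ref{ass:P}, and hence \eqref{eq:main}, holds with
\[
C_\star=\|S\|_\op\le\|K\|_\op .
\]
Inequality \eqref{eq:P} holds in the same way for any finite dimensional subspace in place of $\Acal_n$.
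\end{theorem}
\begin{proof}
Appendix \ref{app:thmgauss}.
\end{proof}

We next confirm that nothing has been lost in the constant.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $U\sim N(m,K)$, and let $\Acal\ne\Hcal$ be an $n$-dimensional subspace with $\ip{Ka}a>0$ for all nonzero $a\in\Acal$.
Then $\|S\|_\op$ is the smallest constant for which \eqref{eq:main} holds for all $f$ with $\Acal_n=\Acal$.
\end{proposition}
\begin{proof}
Appendix \ref{app:sharp}.
\end{proof}

\section{Applications}

We record two consequences. Both deductions are standard, and neither is needed for the results above.

\subsection{Ridge Functions}

When the discarded eigenvalues vanish, \eqref{eq:tail} gives the exact reduction in Theorem 1 of \citet{kundu2026}, by the argument of \citet[Proposition 2.3]{constantine2014}.
A conclusion at every point requires a support condition, which we make explicit: for $\rho=\delta_0$ and $f(u)=\|u\|^2$ we have $\C=0$, although $f$ varies in every direction.

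\begin{corollary}[Exact reduction]\label{cor:ridge}
Suppose $f\in C^1(\Hcal)$, $\rho$ has full support, and $\lambda_{n+1}=0$.
Let $\tilde f$ be the restriction of $f$ to $\Acal_n$.
Then $f(u)=\tilde f(Pu)$ and $\nabla f(u)=\nabla\tilde f(Pu)\in\Acal_n$ for every $u\in\Hcal$.
\end{corollary}
\begin{proof}
Appendix \ref{app:ridge}.
\end{proof}

\subsection{Reweighted Gaussian Inputs}

A Bayesian posterior is often specified by a density relative to a Gaussian prior.
If the density is bounded above and below, the comparison argument of \citet{holley1987} applies.

\begin{corollary}[Bounded reweighting]\label{cor:weight}
Let $\Omega=\Hcal$ and $\gamma=N(m,K)$, and suppose $0<a\le\mathrm d\rho/\mathrm d\gamma\le b<\infty$.
Then \eqref{eq:main} holds with $C_\star=(b/a)\|K\|_\op$.
\end{corollary}
\begin{proof}
Appendix \ref{app:weight}.
\end{proof}

\section{Discussion}

\paragraph{Summary and Conclusions.}
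We proved the Hilbert space error bound under the conditional Poincar\'e hypothesis, and proved that hypothesis for Gaussian inputs with the best constant.
Parseval's identity in $\Hcal$ produces the eigenvalues, and Parseval's identity on the circle produces the constant.
Because all of the calculus takes place along a single ellipse, the dimension of $\Hcal$ plays no role, and $f$ needs neither a second derivative nor a pointwise growth condition.

\paragraph{Future Work.}
In finite dimension, the conditional Poincar\'e inequality also holds for uniformly log-concave laws and for uniform laws on convex bodies \citep{parente2020}.
Theorem \ref{thm:main} covers such laws given that inequality, but our rotation does not preserve them and so does not prove it.
It would be interesting to find random closed curves which do.

\appendix

\section{Proofs of the Main Results}

Besides Parseval's identity and basic measure theory, we use three textbook facts.
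\begin{enumerate}
\item[(a)] A compact, self-adjoint, positive semidefinite operator has the form $\sum_i\lambda_i\,w_i\otimes w_i$, with $w_i$ orthonormal and $\lambda_i\ge0$ nonincreasing.
\item[(b)] An everywhere differentiable function on a compact interval with integrable derivative is absolutely continuous \citep[Theorem 7.21]{rudin1987}. This is needed only if gradients are allowed to be discontinuous.
\item[(c)] A Gaussian law on a separable Hilbert space is determined by its mean and covariance. In particular, uncorrelated jointly Gaussian elements are independent.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:tail}}\label{app:tail}

By \eqref{eq:C}, $\|\C h\|\le\E\big[|\ip gh|\,\|g\|\big]$.
If $h_j\to0$ weakly, the $h_j$ are bounded, so $\|\C h_j\|\to0$ by dominated convergence.
Thus $\C$ is compact, and (a) gives the decomposition.
Complete $(w_i)$ to an orthonormal basis with vectors $e_j$, which necessarily satisfy $\C e_j=0$.
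By Parseval's identity, Tonelli's theorem and \eqref{eq:C},
\[
\E\|Qg\|^2=\sum_{i>n}\E\ip g{w_i}^2+\sum_j\E\ip g{e_j}^2=\sum_{i>n}\lambda_i .\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\E\|g\|^2<\infty$, the right side of \eqref{eq:P} with $\psi=f$ is finite for almost every $y$.
For these $y$ we have $f\in L^2(\rho_y)$, so $F(y)$ exists.
Integrating \eqref{eq:P} and using \eqref{eq:tail},
\[
\E\big(f(U)-F(Y)\big)^2=\int\Var_{\rho_y}f\dd\rho_Y(y)\le C_\star\,\E\|Qg\|^2=C_\star\sum_{i>n}\lambda_i .\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:circle}}\label{app:circle}

We may assume $\varphi'\in L^2[0,2\pi]$, so that $\varphi$ is absolutely continuous by (b).
If $\varphi$ has Fourier coefficients $c_k$, then $\varphi(\cdot+\pi/2)-\varphi$ has coefficients $(\ii^k-1)c_k$ and $\varphi'$ has coefficients $\ii kc_k$.
Now $|\ii^k-1|^2$ equals $0$ for $k=0$, equals $2$ for $|k|=1$, and never exceeds $4$.
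Hence $|\ii^k-1|^2\le2k^2$ for all $k$, and Parseval's identity gives the claim.\qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Let $X'$ be an independent copy of $X$, and put
\[
X_t:=X\cos t+X'\sin t,\qquad\varphi(t):=\psi(X_t).
\]
Then $\frac{\mathrm d}{\mathrm dt}X_t=-X\sin t+X'\cos t=X_{t+\pi/2}$.
The pair $(X_t,X_{t+\pi/2})$ is centered Gaussian, with uncorrelated components each of covariance $S$, so by (c) it has the law of $(X,X')$.
Therefore, for every $t$,
\begin{align*}
\E\big(\varphi(t+\tfrac\pi2)-\varphi(t)\big)^2&=\E\big(\psi(X')-\psi(X)\big)^2=2\Var\psi(X),\\
\E\,\varphi'(t)^2&=\E\ip{\nabla\psi(X)}{X'}^2=\E\ip{S\nabla\psi(X)}{\nabla\psi(X)},
\end{align*}
where the last step integrates out $X'$.
Apply Lemma \ref{lem:circle} to each realization of $\varphi$ and take expectations.
The integrands are nonnegative, so Tonelli's theorem applies, and dividing by $4\pi$ gives the claim.\qed

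\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:thmgauss}

We first recall Gaussian regression.
The variables $\ip{U-m}a$, $a\in\Acal_n$, form a finite dimensional subspace $L$ of $L^2$.
Choose $a_1,\dots,a_r\in\Acal_n$ such that the variables $\ip{U-m}{a_j}=\ip{Y-m}{a_j}$ are an orthonormal basis of $L$, and set
\[
M(y):=m+\sum_{j=1}^r\ip{y-m}{a_j}\,Ka_j,\qquad X:=U-M(Y).
\]
For each $h$, the variable $\ip Xh$ is the residual of $\ip{U-m}h$ after orthogonal projection onto $L$.
It is thus uncorrelated with $Y$, has variance at most $\ip{Kh}h$, and vanishes almost surely if $h\in\Acal_n$.
By (c), the centered Gaussian $X$ is independent of $Y$, so $\rho_y$ is the law of $M(y)+X$.
Its covariance $S$ satisfies $0\le S\le K$ and $S=QSQ$.

Lemma \ref{lem:gauss}, applied to $\psi(M(y)+\cdot)$, now gives
\[
\Var_{\rho_y}\psi\le\int\ip{S\nabla\psi}{\nabla\psi}\dd\rho_y\le\|S\|_\op\int\|Q\nabla\psi\|^2\dd\rho_y .
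\]
We used nothing about $\Acal_n$ except that its dimension is finite.\qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $P$ project onto $\Acal$, take a unit vector $v\in\Acal^\perp$, and put $f(u):=\frac\tau2\|P(u-m)\|^2+\ip uv$.
Then $g=\tau P(U-m)+v$, so $\C=\tau^2PKP+v\otimes v$.
For large $\tau$, the $n$ eigenvalues on $\Acal$ all exceed $1$, whence $\Acal_n=\Acal$ and $\sum_{i>n}\lambda_i=1$.
With $X$ as in Appendix \ref{app:thmgauss}, $f(U)-F(Y)=\ip Xv$, which has mean square $\ip{Sv}v$.
As $S=QSQ$, the supremum over $v$ is $\|S\|_\op$.
Theorem \ref{thm:gauss} gives the matching upper bound.\qed

\subsection{Proof of Corollary \ref{cor:ridge}}\label{app:ridge}

By \eqref{eq:tail}, the open set $\{Q\nabla f\ne0\}$ is $\rho$-null, and hence empty.
So $t\mapsto f(Pu+tQu)$ has zero derivative, which gives $f(u)=f(Pu)=\tilde f(Pu)$.
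The chain rule gives the statement about gradients.\qed

\subsection{Proof of Corollary \ref{cor:weight}}\label{app:weight}

Keep the projector $P$ determined by $\rho$.
Since $\E_\gamma\|\nabla f\|^2\le a^{-1}\E_\rho\|\nabla f\|^2<\infty$, Lemma \ref{lem:gauss} gives $f\in L^2(\gamma)=L^2(\rho)$.
Let $G\circ P$ be the conditional mean of $f$ given $P$ under $\gamma$.
Using the $L^2(\rho)$-optimality of $F$, and then \eqref{eq:P} for $\gamma$ from Theorem \ref{thm:gauss},
\begin{align*}
\E_\rho(f-F\circ P)^2&\le\E_\rho(f-G\circ P)^2\le b\,\E_\gamma(f-G\circ P)^2\\
&\le b\,\|K\|_\op\,\E_\gamma\|Q\nabla f\|^2\le\frac ba\,\|K\|_\op\,\E_\rho\|Q\nabla f\|^2 .
\end{align*}
Identity \eqref{eq:tail} completes the proof.\qed

\end{document}
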